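# Bounding the Largest Component of a Sampled Cascade by Counting Triples

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade observed through a random sample of its nodes breaks into pieces. Sadikov, Medina, Leskovec and Garcia-Molina modeled an influence cascade as a complete $b$-ary tree of height $h$, with each node observed independently with probability $p$. They bounded the expected size of the largest piece by $O((bp)^h+b^{h/2})$, using variance and covariance formulas for branching processes and an inequality for order statistics.

We give a short proof that counts triples of nodes and uses one geometric series. For every $b\ge2$, $h\ge0$ and $0<p\le1$, it yields the explicit bound $23\max\{bp,\sqrt b\}^h$. In the appendix, the same count determines the order of the expected largest component of a sampled $k$-tree, for fixed $b\ge 2$, $k$ and $p$ in the supercritical range.

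## 1 Introduction

When a message spreads through a social network, the record of who passed it to whom forms a tree, called a cascade. If Bob passes the message from Alice to Carol and Bob's record is missing, then Alice and Carol appear to belong to different cascades. It is natural to ask how large a piece survives this kind of damage.

Sadikov et al. [10] introduced the $k$-tree model to study such questions. They do not label any one result as their main theorem. Their Theorems 1–8 and 10 are short first-moment calculations. The result that needs a substantial argument is Theorem 9, with its Corollary 2, which bounds the largest component for $k=1$. We take this as the main theorem and prove it in Section 3. The appendix covers the other theorems as well.

**Why count triples?** The proof in [10] computes the means, variances and covariances of the generations of a Galton–Watson tree. It then finds the variance of a component, sums these variances, applies Aven's inequality [3], and compares the resulting terms.

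Exact formulas turn out to be unnecessary. The cube of the largest component size is at most the number of ordered triples that lie in a common component, and a crude count of these triples suffices. The third power also helps at $p=b^{-1/2}$. There the sum of variances has order $hb^h$, so the variance argument leaves an extra factor $\sqrt h$. Counting triples gives the stated bound at this value too.

**Related work on large components.** The general method is classical in percolation. Aizenman and Newman [1] bound the moments of a cluster by summing over the branch points of connecting paths, and our count is an elementary version of theirs on a tree. Borgs, Chayes, Kesten and Spencer [5] use moments to control the largest cluster in a box.

On regular trees, the closest work is by Arias-Castro [2]. He studies the largest cluster rooted in the first $h$ levels of an infinite tree for $p\le1/b$, and his critical case also counts connected triples. Bertoin [4] treats finite trees with $p\to1$. We know of no proof of Theorem 9 of [10] other than the original.

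For $k>1$, paths may skip missing nodes, as in extended-range percolation [6, 9]. Couronné, Gallo and Rolla [7] analyze a related bond model through the decay of connectivity along one branch. We use that viewpoint in the appendix, together with the standard recurrence for runs [8].

**Outline.** Section 2 states the problem, Section 3 gives the whole proof, and Section 4 concludes. Appendix A.1 treats general $k$, and Appendix A.2 recovers the remaining formulas of [10]. No proof relies on a cited result.

## 2 Problem Statement

Let $T$ be the complete $b$-ary tree of height $h$, where $b\ge2$ and $h\ge0$ are integers. Level $i$ has $b^i$ nodes, and these nodes have *height* $h-i$. We say that $u$ is *below* $v$ if $u=v$ or $u$ is a descendant of $v$. In that case $(v,u]$ denotes the path from $v$ to $u$ with $v$ removed.

In the *$k$-tree*, each node receives an edge from each of its $k$ nearest ancestors, or from all its ancestors if it has fewer. These ancestors are its *parents*. For $k=1$ the $k$-tree is $T$. The *sampled $k$-tree* $\Gamma(p,b,h,k)$ is the subgraph induced by the observed nodes, where each node is observed independently with probability $p\in(0,1]$. Components are weakly connected components.

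| Symbol | Description |
|---|---|
| $n$ | Number of nodes of $T$ |
| $m$ | Expected number of observed nodes, $m=pn$ |
| $X_{\max}$ | Size of the largest component ($0$ if nothing is observed) |

*Table 1: Notation.*

Theorem 9 of [10] asserts that, for $k=1$ and fixed $b$ and $p$,

$$E[X_{\max}]\le O((bp)^h)+\sqrt{O(b^h)+O((bp)^{2h})+O(h)+O(h(bp)^h)+C+O((bp)^h)+O((p^2b)^h)}. \tag{1}$$

We prove (1) with only the term outside the square root and the first term inside it.

**Methodology.** We bound $X_{\max}^3$ by a sum over the possible top nodes of a component. For each top node, we choose three nodes below it, one at a time. Each choice costs a factor $p$ for every node on its path that earlier paths have not used.

## 3 Size of the Largest Component ($k=1$)

**Theorem 1** *For all integers $b\ge2$ and $h\ge0$ and all $0<p\le1$, the sampled tree $\Gamma(p,b,h,1)$ satisfies*

$$E[X_{\max}]\le 23\,\max\{bp,\sqrt b\}^{\,h}.$$

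**Proof:** Let $\rho=\max\{bp,\sqrt b\}$ and $c=\sum_{j\ge0}\rho^{-j}$. Since $\rho\ge\sqrt2$, we have $c\le2+\sqrt2$. Let $X_v$ count the nodes $u$ below $v$ for which all of $(v,u]$ is observed. A component with top node $v$ has size $X_v$, so $X_{\max}^3\le\sum_vX_v^3$.

*One path.* Fix $v$ of height $t$ and a downward path $P$ starting at $v$. For $u$ below $v$, let $d(P,u)$ be the number of nodes of $(v,u]$ that are not on $P$. Group the nodes $u$ by their last ancestor on $P$ (which is $u$ itself if $u\in P$). The path has at most one node of each height $s\le t$. The group of that node has at most $b^j$ members with $d(P,u)=j$, and $j\le s$. Hence

$$\sum_{u\text{ below }v}p^{d(P,u)}\le\sum_{s=0}^t\sum_{j=0}^s(bp)^j\le\sum_{s=0}^tc\rho^s\le c^2\rho^t. \tag{2}$$

*Three paths.* For $u_1,u_2,u_3$ below $v$, let $P_i$ be the path from $v$ to $u_i$, and let $P_0=\{v\}$. The union of the three segments $(v,u_i]$ has

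$$d(P_0,u_1)+d(P_1,u_2)+\min\{d(P_1,u_3),\,d(P_2,u_3)\}$$

nodes, and $X_v^3$ counts the triples for which this union is observed. Applying (2) to the sums from the inside out,

$$E[X_v^3]\le\sum_{u_1}p^{d(P_0,u_1)}\sum_{u_2}p^{d(P_1,u_2)}\sum_{u_3}\left(p^{d(P_1,u_3)}+p^{d(P_2,u_3)}\right)\le2c^6\rho^{3t}.$$

*All top nodes.* Level $i$ has $b^i\le\rho^{2i}$ nodes. By Jensen's inequality,

$$E[X_{\max}]^3\le E[X_{\max}^3]\le2c^6\sum_{i=0}^h\rho^{2i}\rho^{3(h-i)}\le2c^7\rho^{3h}.$$

Finally, $2(2+\sqrt2)^7<10817<23^3$. ■

The bound is at most $23(bp)^h+\sqrt{529\,b^h}$, which proves (1). Corollary 2 of [10] follows by division.

**Corollary 1** *Under the assumptions of Theorem 1,*

$$\frac{E[X_{\max}]}{m}\le\frac{23}{p}\max\{p,\,b^{-1/2}\}^h.$$

*For fixed $b$ and $p<1$, this fraction therefore tends to $0$. The rate is $O(p^h)$ if $p\ge b^{-1/2}$, and $O(b^{-h/2})$ if $p\le b^{-1/2}$.*

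**Proof:** Use Theorem 1 and $m\ge pb^h$. ■

The same rates hold if we divide by the actual number $N$ of observed nodes, with $0/0=0$. Chebyshev's inequality gives $\Pr[N<m/2]\le4/m$, and so $E[X_{\max}/N]\le(2E[X_{\max}]+4)/m$.

**The chain.** The formulas of [10] divide by $b-1$, but the degenerate case $b=1$ is easy. If $p<1$, then $\Pr[X_v\ge j]\le p^{j-1}$, so $E[X_v^2]\le2/(1-p)^2$. From $X_{\max}^2\le\sum_v X_v^2$ we get $E[X_{\max}]\le\sqrt{2(h+1)}/(1-p)$, and (1) holds through its $O(h)$ term. If $b=p=1$, then $X_{\max}=h+1$ and (1) is false.

## 4 Discussion and Conclusion

We have reproved the largest-component theorem of [10] by a direct count. Compared with the original argument:

- The proof needs no variance or covariance formulas, no induction on generations, and no inequality for order statistics.
- One calculation covers all $b\ge2$ and $0<p\le1$, including $bp=1$ and $bp^2=1$, where the closed forms in [10] have vanishing denominators.
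- The constant is explicit and does not depend on $b$, $p$ or $h$.

The term $b^{h/2}$ is not an intrinsic feature of the model. Counting longer tuples removes it, as Appendix A.1 shows for every $k$. At and below the critical point we obtain only a cubic bound in $h$, which we do not claim is sharp.

## A Appendix

Nothing here is needed for Section 3. Throughout, $b\ge2$, $k\ge1$ and $0<p\le1$.

### A.1 Size of the largest component for general $k$

Call a segment $(v,u]$ *passable* if it is empty, or if $u$ is observed and the segment has no $k$ consecutive missing nodes. Let $X_v$ count the nodes $u$ below $v$ with $(v,u]$ passable. For $k=1$ this agrees with Section 3.

**Lemma 1** *Each component has exactly one node $v$ with no observed parent, and the component has size $X_v$.*

**Proof:** Link each observed node to its nearest observed parent, if it has one. These links form a forest. For any edge $(w,u)$ of the sampled $k$-tree, consecutive observed nodes on the path from $w$ to $u$ are at most $k$ apart, so they are linked. Hence the forest has the same components as the sampled $k$-tree, and each has one root $v$. The links lead from $u$ up to $v$ exactly when $u$ is below $v$ and $(v,u]$ is passable. ■

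Let $q_j$ be the probability that a segment of $j$ nodes is passable. Define $\lambda>0$ by

$$\sum_{i=1}^kp(1-p)^{i-1}\lambda^{-i}=1. \tag{3}$$

The left side decreases strictly from $\infty$ to $0$ and is at most $1$ at $\lambda=1$. So $\lambda$ is unique and $\lambda\le1$. For $k=1$ we have $\lambda=p$.

**Lemma 2** *For all $j\ge0$, $\;p\lambda^j\le q_j\le\lambda^j$.*

**Proof:** We have $q_0=1$. For $j\ge1$, conditioning on the first observed node gives

$$q_j=\sum_{i=1}^{\min\{j,k\}}p(1-p)^{i-1}q_{j-i}.$$

The upper bound follows from (3) by induction. The lower bound holds for $j\le k$, because $q_j=p$ for $1\le j\le k$. For $j>k$ it follows from (3) by induction. ■

**Theorem 2** *Fix $b\ge2$, $k\ge1$ and $0<p\le1$, and let $\mu=b\lambda$. If $\mu>1$, then $E[X_{\max}]=\Theta(\mu^h)$ as $h\to\infty$. If $\mu\le1$, then $E[X_{\max}]\le b(h+1)^3$.*

**Proof:** Fix $v$ of height $t$ and nodes $u_1,\dots,u_r$ below it, with paths $P_0,\dots,P_r$ as in Section 3. The nodes of $(v,u_i]$ that lie on no earlier path form a final segment of length $e_i=\min_{l<i}d(P_l,u_i)$. These final segments are disjoint, and a final segment of a passable segment is passable. By Lemma 2, all the $(v,u_i]$ are passable with probability at most $\prod_i\lambda^{e_i}$.

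Put $S_t=\sum_{s=0}^t\sum_{j=0}^s\mu^j$. The first inequality of (2), with $\lambda$ in place of $p$, bounds the sum of $\lambda^{e_i}$ over $u_i$ by $S_t$ for $i=1$ and by $(i-1)S_t$ for $i\ge2$. Thus $E[X_v^r]\le(r-1)!\,S_t^r$. By Lemma 1 and Jensen's inequality,

$$E[X_{\max}]^r\le(r-1)!\sum_{i=0}^hb^iS_{h-i}^r. \tag{4}$$

Suppose $\mu>1$. Then $S_t\le\mu^t/(1-1/\mu)^2$. Choose $r$ with $\mu^r>b$. The right side of (4) is then at most a constant times $\mu^{rh}\sum_{i\ge0}(b/\mu^r)^i$, which is $O(\mu^{rh})$. For the lower bound, the component of the root of $T$ gives

$$E[X_{\max}]\ge p\sum_{j=0}^hb^jq_j\ge p^2\mu^h.$$

Suppose $\mu\le1$. Then $S_t\le(h+1)^2$. Take $r=h+1$ in (4), and use $n\le b^r$ and $(r-1)!\le r^r$. ■

**The root component.** Given that the root of $T$ is observed, its component has expected size $\sum_{j=0}^hb^jq_j$. For $k=1$ this is $\sum_{j=0}^h(bp)^j$, which is Theorem 8 of [10]. For general $k$, a segment is passable if its last node and every $k$-th node above it in the segment are observed. So $q_j\ge p^{\lceil j/k\rceil}\ge p^{1+(j-1)/k}$ for $j\ge1$. This gives $1+pb\sum_{j=0}^{h-1}(p^{1/k}b)^j$, the lower bound derived for Theorem 10 of [10].

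### A.2 Properties X1–X6

The remaining theorems of [10] follow from linearity of expectation, as they do there. One identity collects them. In the complete $k$-tree, a node at level $i$ has $l_i=\min\{i,k\}$ parents and $g_i=\sum_{j=1}^{\min\{k,h-i\}}b^j$ children. Below, $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are degrees in the sampled $k$-tree, and $0^0=1$.

**Theorem 3** *For all real $x$ and $y$,*

$$F(x,y):=E\Big[\sum_{v\text{ observed}}x^{\mathrm{in}(v)}y^{\mathrm{out}(v)}\Big]=p\sum_{i=0}^hb^i(1-p+px)^{l_i}(1-p+py)^{g_i}.$$

**Proof:** A node, its parents and its children are distinct, so they are observed independently. They contribute factors $p$, $1-p+px$ and $1-p+py$ each, respectively. ■

Let $a=\min\{h,k\}$.

**X1: Nodes.** The expected number is $F(1,1)=p\,\frac{b^{h+1}-1}{b-1}$.

**X2: Edges.** The expected number is

$$\partial_xF(1,1)=p^2\sum_{i=0}^hb^il_i=\frac{p^2}{b-1}\left(ab^{h+1}-\frac{b(b^a-1)}{b-1}\right).$$

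This agrees with Theorem 2 of [10] when $k\le h+1$, a restriction that the formula there needs.

**X3: Isolated nodes.** The expected number is $F(0,0)=p\sum_{i=0}^hb^i(1-p)^{l_i+g_i}$.

**X4: Components.** By Lemma 1, the expected number is

$$F(0,1)=p\sum_{i=0}^a\big((1-p)b\big)^i+p(1-p)^k\,\frac{b^{h+1}-b^{a+1}}{b-1}.$$

For $h>k$, Theorem 4 of [10] has $b^a$ in place of $b^{a+1}$, which counts level $k$ twice. For example, when $b=h=2$ and $k=1$, the correct value is $p+6p(1-p)$, whereas that formula gives $p+8p(1-p)$.

**X5: Leaves and out-degree.** The expected number of leaves is $F(1,0)=p\sum_{i=0}^hb^i(1-p)^{g_i}$. Now let $k=1$ and $h\ge1$, and let $I$ be the number of internal nodes of $T$. In expectation there are $p^2bI$ edges and $pI(1-(1-p)^b)$ non-leaves. The ratio of these expectations is $pb/(1-(1-p)^b)$, the approximation in Theorem 6 of [10].

**X6: Average degree.** The ratio of expected edges to expected nodes is $p\sum_ib^il_i/n$. Only the nodes in the first $k$ levels have $l_i\ne k$. For fixed $k$ the ratio therefore tends to $pk$ as $h\to\infty$, the approximation in Theorem 7 of [10].
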